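# A note on the 0-1 facets of the robust knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klopfenstein and Nace gave sufficient conditions for an extended robust cover inequality to define a facet of the Bertsimas–Sim robust knapsack polytope. They assumed that nominal and maximal weights rank the items in the same way. This note drops that assumption and gives a necessary and sufficient facet condition for every inequality with 0-1 coefficients, together with the dimension of its face. The test takes $O(n\log n)$ operations and one rank computation on a sparse matrix. For every budget $\Gamma\ge1$, the rank problem of any integer matrix can be encoded in it. There exist 0-1 facets with right-hand side $k$ whose support contains no minimal cover of size $k+1$, other than variable bounds, exactly when $1\le\Gamma<k$ and $k\ge3$. Separation is polynomial for fixed $k$, and strongly NP-hard for unrestricted $k$, even if $\Gamma=1$.

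**Keywords:** Robust optimization; Knapsack polytope; Facets; Cover inequalities; Separation; 90C57

## 1 Introduction

In the model of Bertsimas and Sim (2004), a constraint has to remain satisfied when up to $\Gamma$ of its coefficients deviate from their nominal values. Klopfenstein and Nace (2007, 2012) studied the resulting knapsack polytope and introduced extended robust cover inequalities. The facet theorem of their 2007 note (Proposition 3 there) has three restrictions. Its conditions are only stated as sufficient, it concerns only extended covers, and it requires nominal and maximal weights to be sorted by a common order. Under this last hypothesis the feasible set is regular, in the sense of Hammer, Johnson and Peled (1975), and its 0-1 facets behave like those of a deterministic knapsack.

Later work has concentrated on strengthening a given cover. Atamtürk and Narayanan (2009) treat extension and lifting for submodular knapsack sets, which include the robust ones. Kutschka (2013) studies covers for robust and recoverable robust knapsacks. Joung and Park (2018) lift robust covers in polynomial time, bound the lifted coefficients, and separate extended robust covers exactly. For deterministic weights, all facets with 0-1 coefficients are known (Balas (1975), Hammer, Johnson and Peled (1975), Wolsey (1975)), whereas recognizing arbitrary facets is $D^p$-complete (Chen and Zhu (2022)). To our knowledge, the 0-1 facets of the robust polytope have not been characterized.

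This note gives such a characterization, without any ordering hypothesis (Theorem 1). Two known ideas are used: the threshold formula of Bertsimas and Sim (2003), and the exchange argument of the deterministic proofs. The new ingredient is a family of $O(n)$ sets, called corners, which handles all thresholds at once. We also show that the rank condition in the theorem can encode any integer matrix, determine when minimal covers fail to account for all 0-1 facets, and study separation.

## 2 Problems and formulations

### 2.1 The knapsack problem

Let $I=\{1,\dots,n\}$. We write $y(X)=\sum_{i\in X}y_i$, $X+j=X\cup\{j\}$, $X-i=X\setminus\{i\}$ and $t^+=\max\{t,0\}$. A *0-1 inequality* is an inequality

$$x(E)\le k,\qquad E\subseteq I,\quad k\text{ an integer},\quad 1\le k<|E|. \tag{1}$$

The restriction on $k$ leaves out the bounds $x_i\le1$. If (1) defines a facet of a full-dimensional deterministic knapsack polytope, then $E$ is the extension of a minimal cover with $k+1$ items (Balas (1975)). This fact will serve only for comparison.

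### 2.2 The robust knapsack problem

Item $i$ has a nominal weight $a_i>0$, a deviation $d_i\ge0$ and a maximal weight $b_i=a_i+d_i$. These data and the capacity $c$ are integers. For $\Gamma\in\{0,\dots,n\}$, put

$$f(X)=a(X)+\max\{d(T): T\subseteq X,\ |T|\le\Gamma\}.$$

A set $X$ is *feasible* if $f(X)\le c$, and is a *robust cover* otherwise. A robust cover is *minimal* if its proper subsets are feasible. The polytope $\mathcal K(\Gamma)$ is the convex hull of the characteristic vectors of feasible sets. As usual, every single item is assumed feasible, so that $\dim\mathcal K(\Gamma)=n$.

For $\theta\ge0$, let $w_i(\theta)=\max\{a_i,b_i-\theta\}$. Let $\delta_g(X)$ be the $g$-th largest deviation in $X$, or $0$ if $|X|<g$.

**Lemma 1** (Bertsimas and Sim (2003)) *For every $X\subseteq I$,*

$$f(X)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_{i\in X}w_i(\theta)\Big\}. \tag{2}$$

*If $\Gamma\ge1$, the minimum is attained at $\theta=\delta_\Gamma(X)$.*

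**Proof:** If $T\subseteq X$ and $|T|\le\Gamma$, then $d(T)\le\Gamma\theta+\sum_{i\in X}(d_i-\theta)^+$. Equality holds when $T$ collects the $\min\{\Gamma,|X|\}$ largest deviations and $\theta=\delta_\Gamma(X)$. For $\Gamma=0$, take $\theta=\max_i d_i$. □

Klopfenstein and Nace define the extension $E(C)$ of a robust cover $C$ as follows. If $|C|\le\Gamma$, add to $C$ every $j$ with $b_j\ge\max_{i\in C}b_i$. If $|C|>\Gamma$, require also $a_j\ge\max_{i\in C}a_i$. Their inequality is $x(E(C))\le|C|-1$.

## 3 Polyhedral aspects of $\mathcal K(\Gamma)$

### 3.1 General facts

Fix two total orders $\prec_a$ and $\prec_b$ on $I$, by nondecreasing $a_i$ and nondecreasing $b_i$ respectively. Ties are broken arbitrarily.

**Definition 1** *A quadrant is a set $A\cap B$, where $A$ is an initial segment of $\prec_a$ and $B$ is an initial segment of $\prec_b$. A corner of $E$ is the intersection of $E$ with a quadrant. An $h$-corner is a corner with $h$ items.*

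**Lemma 2** *Let $e_1\prec_b\dots\prec_b e_m$ be the items of $E$, and let $0\le h\le m$. The $h$-corners of $E$ are the sets formed by the first $h$ items, for $\prec_a$, of $\{e_1,\dots,e_t\}$, where $h\le t\le m$. There are at most $m-h+1$ of them, and consecutive ones differ by one exchange.*

**Proof:** The set $E\cap B$ has the form $\{e_1,\dots,e_t\}$, and intersecting it with $A$ selects an initial segment for $\prec_a$. When $t$ grows by one, either the first $h$ items are unchanged, or the new item replaces the last of them. □

**Lemma 3** *For each $\theta\ge0$, the items of $E$ can be listed by nondecreasing $w_i(\theta)$ so that every initial part of the list is a corner. Consequently, for $S\subseteq E$ and $Z\subseteq I\setminus E$, some $|S|$-corner $S^*$ of $E$ satisfies $f(S^*\cup Z)\le f(S\cup Z)$.*

**Proof:** List the numbers $a_i$ along $\prec_a$ and the numbers $b_i-\theta$ along $\prec_b$. Merge the two lists into a nondecreasing one, keeping the order within each. Every item occurs twice, and its second occurrence has value $w_i(\theta)$. The items occurring twice in an initial part of the merged list form a quadrant. So it suffices to order $E$ by second occurrences.

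For the last claim, choose $\theta$ attaining (2) for $S\cup Z$, and let $S^*$ consist of the first $|S|$ items of $E$. □

### 3.2 Valid 0-1 cuts

**Proposition 1** *Inequality (1) is valid for $\mathcal K(\Gamma)$ if and only if every $(k+1)$-corner of $E$ is a robust cover.*

**Proof:** Subsets of feasible sets are feasible. So (1) is valid exactly when no $k+1$ items of $E$ form a feasible set. Apply Lemma 3 with $Z=\emptyset$. □

Every valid 0-1 cut is thus certified by a sequence of at most $|E|-k$ covers. Such a cut can be much stronger than all extended robust covers together.

**Example 1:** Let $\Gamma=1$, $n=2m\ge4$ and $c=m(m+1)$. For each $t=1,\dots,m$, take two items of type $t$, with $a_i=t$ and $b_i=c-t$. A pair of types $t\le t'$ has $f=c+t'-t$, so it is feasible only if $t=t'$. Hence $x(E)\le1$ is valid for each of the $2^m$ sets $E$ containing one item of every type.

Every robust cover $C$ contains two types, which forces $E(C)=C$. The point $(\frac12,\dots,\frac12)$ therefore satisfies all extended robust cover inequalities. It also satisfies the continuous relaxation $\sum_i a_ix_i+\max_i d_ix_i\le c$. Yet it has $x(E)=n/4$.

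### 3.3 Strength of 0-1 cuts

Suppose that (1) is valid, and let $F$ be its face, with $\dim\emptyset=-1$. A feasible subset of $E$ with $k$ items is called *tight*. Let $Y$ be the space of vectors $y\in\mathbb R^n$ such that:

- $y(S)=0$ for every tight set $S$;
- $y_j=0$ whenever $j\notin E$ and $S+j$ is feasible for some tight set $S$.

**Lemma 4** $\dim F=n-1-\dim Y$.

**Proof:** The vertices of $F$ correspond to the feasible sets $X$ with $|X\cap E|=k$. For such an $X$, the sets $X\cap E$ and $(X\cap E)+j$, $j\in X\setminus E$, also give vertices. Hence $Y$ is the orthogonal complement of the linear span of $F$. As $k\ge1$, the affine hull of $F$ misses the origin, so this span has dimension $\dim F+1$. □

There may be exponentially many tight sets. The following objects involve only corners.

**Definition 2** *With each $(k-1)$-corner $P$ and each $(k+1)$-corner $C$ of $E$, associate the blocks*

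$$D(P)=\{j\in E\setminus P: P+j\text{ is feasible}\},\qquad D(C)=\{i\in C: C-i\text{ is feasible}\}.$$

*Join two items of $E$ when they share a block. The connected components $E_1,\dots,E_q$ of this graph are the classes. The profile of $S\subseteq E$ is $(|S\cap E_1|,\dots,|S\cap E_q|)$.*

Let $N$ be the matrix with $q$ columns whose rows are the profiles of the feasible $k$-corners of $E$. Let $J$ be the set of items $j\notin E$ such that $S+j$ is feasible for some $k$-corner $S$ of $E$.

**Theorem 1** *If (1) is valid, its face has dimension*

$$|E|+|J|-1-(q-\operatorname{rank}N). \tag{3}$$

*Hence (1) defines a facet of $\mathcal K(\Gamma)$ if and only if:*

*(i) every $(k+1)$-corner of $E$ is a robust cover,*

*(ii) $J=I\setminus E$,*

*(iii) $\operatorname{rank}N=q$.*

**Proof:** Let $y\in Y$. If $i,j\in D(P)$, then $P+i$ and $P+j$ are tight, so $y_i=y_j$. The same holds for $i,j\in D(C)$, using $C-i$ and $C-j$. Thus $y$ is constant on each class.

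Next, we show that every tight set $S$ has the profile of a feasible $k$-corner. Choose $\theta$ attaining (2) for $S$, and list $E$ as $v_1,v_2,\dots$ according to Lemma 3. Let $P$, $S^*$ and $C$ consist of the first $k-1$, $k$ and $k+1$ items. All three are corners. In the rest of this step, weights are the numbers $w_i(\theta)$. By (2), every set no heavier than $S$ is feasible. In particular, $S^*$ is feasible. Suppose that $S\ne S^*$.

a. For $i\in S^*\setminus S$, the set $C-i$ is a lightest $k$-subset of $E$ avoiding $i$. It is no heavier than $S$, so $i\in D(C)$.

b. For $j\in S\setminus S^*$, the set $P+j$ is a lightest $k$-subset of $E$ containing $j$. It is no heavier than $S$, so $j\in D(P)$.

c. The item $v_{k+1}$ lies in $D(C)$, because $C-v_{k+1}=S^*$. It also lies in $D(P)$, because $P+v_{k+1}$ is no heavier than the sets $P+j$ of b.

So $S^*\setminus S$ and $S\setminus S^*$ both lie in the class of $v_{k+1}$. They have equal sizes, and therefore $S$ and $S^*$ have the same profile.

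By Lemma 3 with $Z=\{j\}$, an item $j\notin E$ can be added to some tight set exactly when $j\in J$. It follows that $y\in Y$ if and only if $y$ vanishes on $J$, takes a constant value $\eta_r$ on each class $E_r$, and satisfies $N\eta=0$. Hence

$$\dim Y=(n-|E|-|J|)+(q-\operatorname{rank}N),$$

and Lemma 4 gives (3). Both terms are nonnegative, so $F$ is a facet exactly when both vanish. Condition (i) is validity, by Proposition 1. □

Condition (iii) holds when $q=1$. This case is analogous to the connectivity condition of Chvátal (1975) for stable set polytopes. Connectivity is not necessary, however.

**Example 2:** Let $\Gamma=1$ and $c=6$. Items $1,2,3$ have $(a_i,b_i)=(3,3)$, and items $4,5,6$ have $(a_i,b_i)=(2,4)$. Break ties by index and consider the valid inequality $x(I)\le2$. The classes are $\{1,2,3\}$ and $\{4,5,6\}$. The 2-corners are $\{1,2\}$, $\{1,4\}$ and $\{4,5\}$, and only the second is infeasible. So $N=\operatorname{diag}(2,2)$ and the inequality defines a facet. Sequential lifting of $\{1,2,3\}$ or $\{4,5,6\}$ misses it, since the first lifted coefficient is 2.

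For extended covers, the conditions take a simple form. The sufficiency argument below is that of Klopfenstein and Nace, and their theorem is the case of ordered weights.

**Proposition 2** *Let $C$ be a robust cover with $k+1$ items. Then $x(E(C))\le k$ defines a facet if and only if:*

*(i) $C$ is minimal,*

*(ii) each $j\in E(C)\setminus C$ forms a feasible set with one of the at most three $(k-1)$-corners of $C$,*

*(iii) each $j\notin E(C)$ forms a feasible set with one of the at most two $k$-corners of $C$.*

**Proof:** In a set of at most $k+1$ items, replacing an item of $E(C)\setminus C$ by an unused item of $C$ does not increase $f$. This gives validity. Under (i), every $y\in Y$ vanishes on $C$. Then (ii) and (iii) give $y=0$.

Conversely, suppose that $Y=\{0\}$. Each $i\in C$ is avoided by a tight set, since otherwise $F$ would lie in the different facet $x_i=1$. Replacements turn this set into $C-i$, which proves (i). Each $j\in E(C)\setminus C$ belongs to a tight set, and each $j\notin E(C)$ can be added to one, since otherwise the $j$-th unit vector would be in $Y$. Replacements move all items other than $j$ into $C$. Lemma 3, applied to $C$ and $Z=\{j\}$, gives (ii) and (iii). □

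We now turn to the cost of the general test.

**Proposition 3** *In $O(n\log n)$ arithmetic operations and comparisons, one can test the validity of (1) and, if it is valid, reduce the computation of $\dim F$ to the rank of an integer matrix whose entries have absolute values summing to at most $2n$.*

**Proof:** We may assume $\Gamma\ge1$, since $\Gamma=0$ gives the same polytope as $\Gamma=1$ with $d=0$. Run through the corners of sizes $k-1$, $k$ and $k+1$ as in Lemma 2. Record each corner $X$ by the two endpoints of a quadrant defining it. Balanced search trees maintain $f(X)$, $\delta_\Gamma(X)$ and $\delta_{\Gamma+1}(X)$ in time $O(\log n)$ per exchange. This settles validity.

For $j\notin X$ and $i\in X$, the definition of $f$ gives

$$f(X+j)=f(X)+w_j(\delta_\Gamma(X)),\qquad f(X-i)=f(X)-w_i(\delta_{\Gamma+1}(X)).$$

A condition $w_j(\theta)\le\lambda$ or $w_j(\theta)<\lambda$ defines a quadrant, which is found by binary search. Thus $J$ is the part outside $E$ of a union of $O(n)$ quadrants. It is obtained by scanning $\prec_a$ backwards, keeping the longest $\prec_b$-segment among the quadrants met so far.

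Likewise, each block is the part in $E$ of a difference of quadrants

$$(A\cap B)\setminus(A'\cap B')=\big((A\setminus A')\cap B\big)\cup\big(A\cap(B\setminus B')\big).$$

To treat the pieces of the first kind, insert the items of $E$, in the order $\prec_b$, into a list sorted by $\prec_a$. When exactly $E\cap B$ has been inserted, the piece is an interval of the list. Keep in a search tree the pairs of list neighbours that are not yet linked. For each piece, link all such pairs in its interval and delete them from the tree. An insertion creates at most two pairs and destroys at most one. So there are $O(n)$ operations, each of cost $O(\log n)$.

Treat the second kind symmetrically. Then add one link between the two pieces of each block, if both are nonempty. The components of the resulting graph are the classes.

Finally, replace each row of $N$ after the first by its difference with the preceding row. The rank is unchanged, and the new rows are read from the exchanges of Lemma 2. The absolute values of all entries sum to at most $k+2(|E|-k)\le2n$. □

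Conversely, every rank problem can be turned into a question about a 0-1 inequality.

**Proposition 4** *Let $\Gamma\ge1$. Let $M$ be an integer matrix with $s\ge1$ columns, whose entries have absolute values summing to $L$. One can construct an instance with $n=O(\Gamma(L+s))$ and $c\le n^2$, and a valid inequality $x(I)\le k$ whose face has dimension $n-1-\dim\ker M$.*

**Proof:** Delete the zero rows of $M$, and let $p$ rows remain. Put $g=4\Gamma$ and $H=4s\Gamma$.

*Items.* A set $V$ contains, for each column $j$, two items $z_j,z'_j$ and two groups of items $V_j^+,V_j^-$. The sizes of the groups are defined through a partition $G_1,\dots,G_{p+1}$ of $V$:

- for $r\le p$, $G_r$ has $g(M_{rj})^+$ items of $V_j^+$ and $g(-M_{rj})^+$ items of $V_j^-$, for each $j$;
- $G_{p+1}$ has all the items $z_j,z'_j$ and $2g$ further items of each group.

Let $k=|V|=gL+4gs+2s$. Define a second partition $R_1,\dots,R_{3s}$ of $V$:

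- $R_{3j-1}$ has $g$ items of $V_j^+$ and $g$ items of $V_j^-$;
- $R_{3j-2}$ consists of $z_j$ and the rest of $V_j^+$;
- $R_{3j}$ consists of $z'_j$ and the rest of $V_j^-$.

Let $I=U\cup V\cup W$, where $U$ and $W$ are new sets of $k+1$ items each. Put $G_0=U$. Split $W$ into sets $G_{p+1+u}$ of size $|R_u|$, $1\le u\le3s$, and add the remaining item to the last one. Write $I_t=G_0\cup\dots\cup G_t$.

*Weights.* The nominal weight is $4H$ on $U$ and $H$ on $W$. On $z_1,V_1^+,V_1^-,z'_1,z_2,\dots,z'_s$ it takes the successive values $3H-\Gamma,3H-2\Gamma,\dots,2H$. Let $\alpha_t$ be the least nominal weight of $k$ items of $I_t$. The sets attaining $\alpha_t$ are:

a. for $0\le t\le p+1$, the set $G_1\cup\dots\cup G_t$ completed by arbitrary items of $U$;

b. for $t=p+1+u$ with $1\le u<3s$, the set $(W\cap I_t)\cup R_{u+1}\cup\dots\cup R_{3s}$, up to permutations within groups;

c. for $t=p+1+3s$, any $k$ items of $W$.

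Put $c=\alpha_0=4Hk\le k^2$. Give the items of $G_t$ the deviation $\theta_t=(c-\alpha_t)/\Gamma$, which is an integer.

*Tight sets.* From $t-1$ to $t$, at least $g$ items of a lightest set are replaced by items lighter by at least $H$. So $\theta_t-\theta_{t-1}\ge4H$. Hence $w_i(\theta_t)=a_i\le4H$ on $I_t$, and $w_i(\theta_t)>4H$ outside $I_t$. Every $k$-set $S$ therefore satisfies

$$\Gamma\theta_t+\sum_{i\in S}w_i(\theta_t)\ge\Gamma\theta_t+\alpha_t=c,$$

with equality exactly for the sets listed at step $t$. By Lemma 1, the minimum in (2) is attained at some $\theta_t$. So all $k$-sets have $f\ge c$, and the feasible ones are those of a, b and c. Since nominal weights are positive, $x(I)\le k$ is valid. Each item lies in a tight set, so single items are feasible.

*The space $Y$.* The first and last steps say that $y=0$ on $U\cup W$. Given this, the sets of a say that $y(G_r)=0$ for $1\le r\le p+1$, whence $y(V)=0$. The sets of b then say that $y(R_u)=0$ for every $u$, and that $y$ is constant on each group. Indeed, they contain a nonempty proper part of $V_j^+$ when $u=3j-2$, and of $V_j^-$ when $u=3j-1$.

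Let $\eta_j$ be the value of $y$ on $V_j^+$. The equations $y(R_u)=0$ leave $\eta$ free, give the value $-\eta_j$ on $V_j^-$, and determine $y$ at $z_j$ and $z'_j$. They imply $y(V)=0$, so the equation for $G_{p+1}$ is redundant. For $r\le p$, we have $y(G_r)=g(M\eta)_r$. Thus $Y$ is isomorphic to $\ker M$, and Lemma 4 concludes. □

For fixed $\Gamma\ge1$, recognizing 0-1 facets is therefore equivalent to testing whether an integer matrix has full column rank. Both reductions have linear size when the matrix is given sparsely, with its entries in unary.

### 3.4 Facets and minimal covers

By a *lifting* of a minimal robust cover $C$ we mean a valid inequality $x(C)+\sum_{j\notin C}\gamma_jx_j\le|C|-1$. This includes sequential and simultaneous lifting, but not procedures that first fix variables to one. A valid inequality (1) is such a lifting exactly when $E$ contains a minimal robust cover with $k+1$ items.

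**Proposition 5** *Fix $\Gamma\ge0$ and $k\ge1$. Some instance has a facet (1) that is not a lifting of any minimal robust cover if and only if $1\le\Gamma<k$ and $k\ge3$. In that case, $2k-1$ items suffice.*

**Proof:** Let (1) define a facet, and suppose first that $\Gamma=0$ or $k\le\Gamma$. On $k$-sets, $f$ is then additive, with weights $a$ or $b$ respectively. Let $C$ consist of the $k+1$ lightest items of $E$ for these weights. Each $i\in C$ is avoided by some tight set, as in Proposition 2, and $C-i$ is no heavier than that set. So the robust cover $C$ is minimal.

Suppose now that $\Gamma=1$ and $k=2$. Since $Y=\{0\}$, the graph of tight pairs has at least $|E|$ edges, and so contains a cycle. Let $v$ be a vertex of this cycle with largest nominal weight, and let $i,j$ be its neighbours on the cycle. Then $b_i+a_j\le b_i+a_v\le c$ and $b_j+a_i\le b_j+a_v\le c$. So $\{i,j\}$ is tight, and $\{i,j,v\}$ is a minimal robust cover. (This reflects the chordality of complements of threshold tolerance graphs, see Monma, Reed and Trotter (1988).)

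Finally, let $1\le\Gamma<k$ and $k\ge3$. Put $\Gamma'=k-\Gamma$, $n=2k-1$, $H=\Gamma n+k$, and

$$a_i=H-\Gamma i,\qquad b_i=H+\Gamma' i\qquad(1\le i\le n).$$

The deviations $d_i=ki$ increase with $i$. For $S=\{i_1<\dots<i_k\}$, this gives

$$f(S)=kH+\sum_{u\le\Gamma'<v}(i_v-i_u)=kH+\sum_{j=1}^{k-1}\mu_j(i_{j+1}-i_j),$$

where $\mu_j=\min\{j,\Gamma'\}\min\{k-j,\Gamma\}$. In particular, $\mu_1=\Gamma$ and $\mu_{k-1}=\Gamma'$. Let $\mu=\min\{\Gamma,\Gamma'\}$ and $c=kH+\sum_j\mu_j+\mu$. Then $S$ is feasible exactly when

$$\sum_j\mu_j(i_{j+1}-i_j-1)\le\mu. \tag{4}$$

Every $k$-set has $f\ge c-\mu$, and $a_i\ge k>\mu$. So $x(I)\le k$ is valid. Any $k$ consecutive items form a tight set, so single items are feasible.

Let $y\in Y$. The sets of consecutive items give $y_t=y_{t+k}$ for $t\le k-1$. If $\mu=\Gamma$, the set $\{t,t+2,\dots,t+k\}$ is tight too, so $y_t=y_{t+1}$ for $t\le k-1$. Hence $y$ is constant, and therefore zero. If $\mu=\Gamma'$, use the mirror images of these sets. In both cases, $x(I)\le k$ defines a facet.

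Some $\mu_j$ exceeds $\mu$. This is clear if $\Gamma\ne\Gamma'$, and otherwise $\Gamma\ge2$ and $\mu_2=2\Gamma$. From any set of $k+1$ items, delete the $(j+1)$-th one. The remaining set has $i_{j+1}-i_j\ge2$ and violates (4). So no minimal robust cover has $k+1$ items. □

**Example 3:** For $\Gamma=1$ and $k=3$, the construction gives $a=(7,6,5,4,3)$, $b=(10,12,14,16,18)$ and $c=28$. The feasible triples are $123$, $134$, $234$, $245$ and $345$. The inequality $x(I)\le3$ defines a facet, although every minimal robust cover has at most three items.

Large deviations play no role in Propositions 4 and 5. Adding a constant to every nominal weight, and $k$ times this constant to $c$, preserves validity and the tight sets. It makes all ratios $d_i/a_i$ as small as desired.

### 3.5 Separation of 0-1 cuts

By Lemma 4, the $2^{n/2}$ inequalities of Example 1 all define facets. Enumeration is therefore inefficient even for $k=1$.

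**Proposition 6** *For fixed $k$ and a point $\tilde x\in[0,1]^n$, a valid inequality (1) maximizing $\tilde x(E)$ can be found, if one exists, in $O(n^{k+2})$ operations.*

**Proof:** Number the items along $\prec_b$. Build a directed graph with a source and the nodes $(t,C)$, where $t\le n$ and $C\subseteq\{1,\dots,t\}$ is a robust cover with $k+1$ items. Its arcs are:

a. from the source to $(\max C,C)$, with length $\tilde x(C)$;

b. from $(t,C)$ to $(t+1,C)$, with length $0$;

c. from $(t,C)$ to $(t+1,C')$, with length $\tilde x_{t+1}$, where $C'$ is $C\cup\{t+1\}$ without its last item for $\prec_a$, provided that $C'$ is a robust cover.

An arc a selects the first $k+1$ items of $E$. Arcs b and c, which may be parallel, respectively skip and select item $t+1$. By Lemma 2, the sets visited are the $(k+1)$-corners of the selected set $E$. By Proposition 1, the paths from the source to the nodes $(n,C)$ correspond exactly to the valid inequalities (1), and their lengths are $\tilde x(E)$. The graph is acyclic with $O(n^{k+2})$ arcs, so a longest path solves the problem. □

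For deterministic knapsacks, extended covers include all 0-1 facets (1). Their separation is NP-complete (Del Pia, Linderoth and Zhu (2021)), but takes pseudo-polynomial time (Kaparis and Letchford (2010)). Unless P = NP, robust 0-1 cuts admit no such algorithm.

**Proposition 7** *Deciding whether a point violates some valid 0-1 inequality is strongly NP-complete. This holds even if $\Gamma=1$ and the point belongs to the continuous relaxation.*

**Proof:** Proposition 1 gives membership in NP. We reduce from 3-Partition: given positive integers $\sigma_1,\dots,\sigma_{3m}$, strictly between $\beta/4$ and $\beta/2$ and with sum $m\beta$, can they be split into $m$ parts of sum $\beta$? This is NP-complete even when $\beta$ is polynomially bounded in $m$ (Garey and Johnson (1979)).

Put $h=3m^2$, $k=h-1$, $T=m+\beta$ and $H=2(h\beta+1)$. For $1\le t\le T$, let $\ell_t=(t-m)^+$ and

$$\rho_t=\begin{cases}t\beta&\text{if }t\le m,\\ \sum_j(\sigma_j-\ell_t)^+&\text{if }t\ge m,\end{cases}\qquad c_t=h(H-\ell_t)-\rho_t-1.$$

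The sequence $c_t$ is nonincreasing, because $\rho_t-\rho_{t+1}\le3m\le h$ for $t\ge m$. It ends with $c_T=(k+\frac12)H$.

Each item is given a date. For $r\le m$ and $j\le3m$, create an item $(r,j)$ with date $r$ and nominal weight $H-\sigma_j$. For each $t\le T$, create $h$ *fillers* with date $t$ and nominal weight $H-\ell_t$. Items of date $t$ have deviation $c_1-c_t$. Take $c=c_1$ and $\Gamma=1$. Then $X$ is feasible exactly when, for some $t$, all its dates are at most $t$ and $a(X)\le c_t$. In particular, all sets of at most $k$ items are feasible.

Let $E$ contain all fillers, and put

$$\lambda_t(E)=\sum_{(r,j)\in E,\ r\le t}(\sigma_j-\ell_t)^+.$$

Among its items of date at most $t$, the set $E$ has at least $h$ fillers of weight $H-\ell_t$, no lighter filler, and at most $h$ items that are not fillers. So the $h$ lightest of these items weigh $h(H-\ell_t)-\lambda_t(E)$. Hence $x(E)\le k$ is valid exactly when

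$$\lambda_t(E)\le\rho_t\quad\text{for all }t. \tag{5}$$

Some $E$ satisfies all of (5) with equality if and only if a 3-partition exists. Given a partition, select $(r,j)$ when $\sigma_j$ is in part $r$. Conversely, equality for $t\le m$ means that the numbers $\sigma_j$ selected at each date sum to $\beta$. Subtracting the equalities for $m+\ell$ and $m+\ell+1$, where $0\le\ell<\beta$, shows that the selected numbers and the given numbers have equally many members exceeding $\ell$. The two multisets thus coincide.

Set $\pi_{(r,j)}=\sum_{t=r}^T(\sigma_j-\ell_t)^+$. On each filler, let $\pi$ take the value $\Pi=1+\sum_{r,j}\pi_{(r,j)}$. Define

$$\tilde x=\frac{k\,\pi}{hT\Pi+\sum_t\rho_t-1}.$$

Then $\tilde x(E)>k$ exactly when $E$ contains all fillers and $\sum_t\lambda_t(E)\ge\sum_t\rho_t$. By (5), a valid inequality with right-hand side $k$ is violated exactly when a 3-partition exists.

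Moreover, $0\le\tilde x\le1$ and $\tilde x(I)\le k+k/(hT)\le k+\frac12$. So no 0-1 inequality with a larger right-hand side is violated. None with a smaller right-hand side is valid, since all sets of at most $k$ items are feasible. Finally,

$$\sum_i a_i\tilde x_i+\max_i d_i\tilde x_i\le(k+\tfrac12)H+c_1-c_T=c,$$

and all numbers in the construction are polynomially bounded. □

### 3.6 Uncertain capacity

Suppose that the capacity may drop from $c$ to $c-\hat c$, and that this counts as one of the $\Gamma$ deviations. The proof of Lemma 1 shows that (2) then holds with $\Gamma\theta+(\hat c-\theta)^+$ in place of $\Gamma\theta$. The proofs of Lemma 3, Proposition 1, Theorem 1 and Proposition 6 do not use the form of this term. These results therefore remain true, provided that single items are feasible.

## 4 Conclusion

The 0-1 facets of the robust knapsack polytope have been characterized for arbitrary nominal weights, deviations and budget. Three sequences of corners determine both the validity of a 0-1 inequality and the dimension of its face. When nominal and maximal weights are ordered differently, minimal covers no longer account for all these facets, and arbitrary linear systems appear in the facet condition. Facets with general coefficients are not treated here, and the value of the new cuts within branch-and-cut remains to be tested.

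## References

[1] A. Atamtürk and V. Narayanan, The submodular knapsack polytope, Discrete Optimization, 6 (2009), pp. 333-344.

[2] E. Balas, Facets of the knapsack polytope, Math. Program., 8 (1975), pp. 146-164.

[3] D. Bertsimas and M. Sim, Robust discrete optimization and network flows, Math. Program., 98 (2003), pp. 49-71.

[4] D. Bertsimas and M. Sim, The price of robustness, Operations Research, 52 (2004), pp. 35-53.

[5] R. Chen and H. Zhu, The complexity of recognizing facets for the knapsack polytope, arXiv:2211.03311 (2022).

[6] V. Chvátal, On certain polytopes associated with graphs, J. Combin. Theory Ser. B, 18 (1975), pp. 138-154.

[7] A. Del Pia, J. Linderoth and H. Zhu, On the complexity of separating cutting planes for the knapsack polytope, arXiv:2111.06556 (2021).

[8] M.R. Garey and D.S. Johnson, Computers and Intractability, Freeman (1979).

[9] P.L. Hammer, E.L. Johnson and U.N. Peled, Facets of regular 0-1 polytopes, Math. Program., 8 (1975), pp. 179-206.

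[10] S. Joung and S. Park, Lifting and separation of robust cover inequalities, Networks, 72 (2018), pp. 272-305.

[11] K. Kaparis and A.N. Letchford, Separation algorithms for 0-1 knapsack polytopes, Math. Program., 124 (2010), pp. 69-91.

[12] O. Klopfenstein and D. Nace, A note on polyhedral aspects of a robust knapsack problem, Optimization Online, version of September 19, 2007.

[13] O. Klopfenstein and D. Nace, Cover inequalities for robust knapsack sets: application to the robust bandwidth packing problem, Networks, 59 (2012), pp. 59-72.

[14] M. Kutschka, Robustness Concepts for Knapsack and Network Design Problems under Data Uncertainty, PhD thesis, RWTH Aachen University (2013).

[15] C.L. Monma, B. Reed and W.T. Trotter, Threshold tolerance graphs, J. Graph Theory, 12 (1988), pp. 343-362.

[16] L.A. Wolsey, Faces for a linear inequality in 0-1 variables, Math. Program., 8 (1975), pp. 165-178.
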